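\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{Sharp Berry-Esseen bounds for maximum likelihood estimators of determinantal point processes without irreducibility}
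\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit law of the maximum likelihood estimator of a finite determinantal point process, and the exact rate of convergence to this law, for every positive definite kernel $L^\star$. The rate depends only on the number of blocks of $L^\star$. For at most two blocks a Berry-Esseen bound of optimal order $n^{-1/2}$ holds, although with two blocks the Fisher information is singular and the limit is not Gaussian. For three or more blocks the L\'evy-Prokhorov distance has exact order $n^{-1/8}$, and the Kolmogorov distance does not tend to zero. We also obtain a law of the iterated logarithm with exact constant. These results sharpen and extend those of Hu and Shi \cite{HS23}, who proved strong consistency and, for one block, a bound of order $n^{-1/4}$.
\end{abstract}

\section{Introduction}

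Determinantal point processes (DPPs) were introduced by Macchi \cite{Mac75} as models of fermions. On a finite ground set they have become a standard model for the selection of diverse subsets \cite{KT12}. Such a process is specified by a positive definite kernel $L^\star$, and the basic statistical problem is to estimate $L^\star$ from $n$ independent observations.

The asymptotic theory of the maximum likelihood estimator (MLE) begins with Brunel, Moitra, Rigollet and Urschel \cite{BMRU17}. They show that the Fisher information is invertible exactly when $L^\star$ is irreducible, that is, has one block, and that the MLE is then asymptotically normal. For reducible kernels they bound the error by $O_P(n^{-1/2})$ inside the blocks and by $O_P(n^{-1/6})$ outside, and give no limit law. Hu and Shi \cite{HS23} prove almost sure consistency. For irreducible $L^\star$, and with the estimator confined to a compact set, they also prove a Berry-Esseen bound of order $n^{-1/4}$. Other work concerns the critical points of the likelihood \cite{FSZ23} and alternative estimators \cite{UBMR17,GL25,Bar26}.

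For regular parametric models the rate $n^{-1/2}$ is known from Pfanzagl \cite{Pfa73}; see also \cite{Pin17,SZ22}. We therefore claim no novelty for that rate when $L^\star$ is irreducible. These theorems need an invertible information matrix, and so they exclude every DPP with independent groups of items. This paper treats all positive definite kernels and makes three contributions.
\begin{enumerate}
\item[(i)] We replace strong consistency by a law of the iterated logarithm (Theorem \ref{t.lil}). At a reducible kernel the exact almost sure rate is $(\log\log n/n)^{1/4}$.
\item[(ii)] We identify the joint limit law of all entries of the MLE. For at most two blocks we prove a Berry-Esseen bound of order $n^{-1/2}$, with no compactness assumption, over a class of sets containing the orthants of \cite{HS23}. We also prove a matching lower bound (Theorem \ref{t.main}(a)).
\item[(iii)] For three or more blocks we show that no bound in Kolmogorov distance can tend to zero, and that the exact order of the L\'evy-Prokhorov distance is $n^{-1/8}$ (Theorem \ref{t.main}(b)).
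\end{enumerate}

Several ideas that we use come from earlier work. Projecting a Gaussian vector on a tangent cone goes back to Chernoff \cite{Che54}; see Drton \cite{Drt09} for singular models. Rotnitzky, Cox, Bottai and Robins \cite{RCBR00} find rates such as $n^{-1/4}$, with a sign decided by higher order terms, when the information has corank one. Gouri\'eroux and Lu \cite{GL25} observe a truncated normal limit for a moment estimator of a vanishing entry. Short cycles are used to recover the signs of a kernel in \cite{UBMR17}. Our proofs also adapt the change of variables in the Alexandrov-Bakelman-Pucci estimate \cite{CC95}, the classical expansion of a critical value in trees, and the gauge transformation of spin glass theory \cite{Nis01}.

Section 2 fixes notation and constructs the limit law. Section 3 states the main results and proves all of them except Theorem \ref{t.main}(b), which occupies Section 4. Section 5 gives explicit formulas for diagonal kernels, and Section 6 concludes.

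\section{Preliminary}

Let $\cS$ be the space of real symmetric $N\times N$ matrices and $\cS^{++}$ the set of positive definite ones. We write $|\cdot|$ for the Frobenius norm. For $L\in\cS^{++}$, with marginal kernel $K=L(I+L)^{-1}$, the law $\mathrm{DPP}(L)$ is
\begin{equation}\label{e.law}
p_L(J)=\frac{\det L_J}{\det(I+L)}=(-1)^{|\bar J|}\det(K-I_{\bar J}),\qquad J\subseteq[N].
\end{equation}
Here $I_{\bar J}$ is the diagonal indicator matrix of the complement of $J$. The last expression defines a probability law whenever $0\preceq K\preceq I$ \cite[Theorem 2.2]{HS23}. Let $\cD$ be the group of diagonal matrices with entries $\pm1$. Then $p_L=p_{L'}$ if and only if $L'=DLD$ for some $D\in\cD$ \cite[Theorem 4.1]{Kul12}.

Fix $L^\star\in\cS^{++}$, with marginal kernel $K^\star$ and law $p^\star$. Its \emph{blocks} $B_1,\dots,B_k$ are the connected components of the graph of its nonzero entries. Its stabilizer $\cD^\star$ consists of the $D\in\cD$ that are constant on each block. Positive constants $c,C$ may depend on $L^\star$ and may change from line to line, and $n$ is always sufficiently large.

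We write $\theta\in\cS$ as $\theta=U+H$, where $U=\theta^{\rm d}$ is the block diagonal part and $H=\theta^{\rm o}$ is the rest, and we set
\[
\theta_z=z^2U+zH .
\]
A \emph{pair} is a set $e=\{a,b\}\subseteq[k]$ with $a<b$, and $H_e=H_{ab}$ is the $B_a\times B_b$ submatrix of $H$.

Let $E_\star$ denote integration over $J\sim p^\star$. Let $\cH$ be the space of functions of $J$ with mean zero, with inner product $\ip fg=E_\star[fg]$ and norm $\|\cdot\|$. The sets $J\cap B_a$ are independent under $p^\star$. Hence $\cH$ is the orthogonal sum of the spaces $\cH_S$, $\emptyset\ne S\subseteq[k]$, where $\cH_S$ is spanned by the products $\prod_{a\in S}f_a(J\cap B_a)$ of centered functions.

The symmetric matrix $G(J)=(K^\star-I_{\bar J})^{-1}$ is block diagonal, and its $a$th block $G_a$ depends only on $J\cap B_a$. With $M=I+L^\star$, define
\begin{gather*}
q_0(U)=\Tr(GU),\qquad q_e(A)=-\Tr(G_aAG_bA^{T})\quad(e=\{a,b\}),\\
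\psi(\theta)=q_0(U)+\sum_e q_e(H_e),\qquad \Lambda(\theta)=M\big(U+H+(HMH)^{\rm d}\big)M .
\end{gather*}
The map $\Lambda$ is a polynomial bijection of $\cS$. We have $\Lambda(\theta_z)=\Lambda(\theta)_z$ and $\psi(\theta_z)=z^2\psi(\theta)$.

\begin{lemma}\label{l.nondeg}
\begin{enumerate}
\item[(a)] $E_\star G_a=0$, and $q_0$ is injective. For each symmetric matrix $A$ on $B_a$ there is $f_{a,A}\in\cH_{\{a\}}$, linear in $A$, with $E_\star[f_{a,A}G_a]=A$.
\item[(b)] Let $a_1,\dots,a_j$ be distinct, $j\ge2$, $a_{j+1}=a_1$, and let $A_i$ be a $B_{a_i}\times B_{a_{i+1}}$ matrix. Then $\tau=\Tr(G_{a_1}A_1\cdots G_{a_j}A_j)$ lies in $\cH_{\{a_1,\dots,a_j\}}$, and $\|\tau\|\ge c\prod_i|A_i|$.
\item[(c)] $\|q_e(A)-q_e(A')\|\ge c|A-A'|\,|A+A'|$, and $\|\psi(\theta)\|\asymp|U|+|H|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{e.law}, $\Tr(G_aA)$ is the score, in the parameter $K$ and the direction $A$, of the irreducible DPP on $B_a$. So it is centered. It is nonzero for $A\ne0$, since an irreducible DPP has positive definite Fisher information \cite[Theorems 7 and 8]{BMRU17}. The adjoint map $f\mapsto E_\star[fG_a]$ is therefore onto.

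(b) The first claim follows from $E_\star G_a=0$. For vectors $x_1,\dots,x_j$ and $x_{j+1}=x_1$, the inner product of $\tau$ with $\prod_if_{a_i,x_ix_i^T}$ is $\prod_ix_i^TA_ix_{i+1}$. This polynomial is nonzero if all $A_i$ are nonzero. Compactness and homogeneity give the bound.

(c) We have $q_e(A)-q_e(A')=-\Tr(G_a(A-A')G_b(A+A')^T)$, so (b) applies. The second claim follows by orthogonality.
\end{proof}

Let $K=K^\star+\theta$ with $\nu=\|\psi(\theta)\|^{1/2}$ small. Since $\Tr(GH)=0$, formula \eqref{e.law} gives
\begin{equation}\label{e.ratio}
p_L/p^\star=\det(I+G\theta)=1+\psi(\theta)+O(\nu^3).
\end{equation}
Also $L-L^\star=M\theta M+M\theta M\theta M+O(\nu^3)$, and hence
\begin{equation}\label{e.KL}
L-L^\star=\Lambda(U'+H'),\qquad U'=U+O(\nu^3),\quad H'=H+O(\nu^2).
\end{equation}

The range $\cM_e\subset\cH_e$ of $q_e$ and the range $\cM\subset\cH$ of $\psi$ are closed semialgebraic cones, in general not convex. For any such cone, the maximum of $\ip xy-\frac12\|y\|^2$ over $y$ in the cone is a convex semialgebraic function of $x$. It is therefore $C^2$ on an open set $\Omega$ of full measure. Every point of the cone nearest to $x$ is a subgradient of this function. So on $\Omega$ the nearest point $\pi(x)$ is unique, $D\pi$ is symmetric and positive semidefinite, and, for $y$ in the cone,
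\begin{equation}\label{e.proj}
\|\pi(x)\|\le\|x\|,\quad \ip{x-x'}{\pi(x)-\pi(x')}\ge0,\quad \ip{x-\pi(x)}{y-\pi(x)}\le\tfrac12\|y-\pi(x)\|^2 .
\end{equation}

\begin{definition}\label{d.limit}
Let $W=\sum_SW_S$ be a standard Gaussian vector in $\cH$. Let $u$ be the block diagonal matrix for which $q_0(u)$ is the orthogonal projection of $W$ on the range of $q_0$. Let $h_e$ minimize $\|W_e-q_e(h_e)\|$. It is almost surely unique up to sign, and we take its first nonzero entry, if any, to be positive. The limit variable is
\[
T=\Lambda(u+H),\qquad H_e=\epsilon_eh_e ,
\]
where the $\epsilon_e$ are independent uniform signs, independent of $W$.
\end{definition}

For $k=1$, $T=MuM$ is the centered Gaussian matrix whose covariance is the inverse Fisher information, as in \cite{BMRU17,HS23}.

We need to know how well separated the minimizer $h_e$ is. For $x\in\cH_e$ put $\phi_x(A)=\ip x{q_e(A)}-\frac12\|q_e(A)\|^2$. Let $\kappa_e(x)$ be the largest $\kappa\in[0,1]$ such that a maximizer $h$ of $\phi_x$ satisfies
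\begin{equation}\label{e.growth}
\phi_x(h)-\phi_x(A)\ge\kappa\min(|A-h|^2,|A+h|^2)\quad\text{for all }A .
\end{equation}
Write $\kappa_e=\kappa_e(W_e)$. These variables are independent. Taking $A=0$ and using $\phi_x(h)=\frac12\|q_e(h)\|^2$, we get
\begin{equation}\label{e.hlower}
|h_e|\ge c\,\kappa_e^{1/2}\quad\text{if }h_e\neq0 .
\end{equation}
We also note that $v_e=-f_{a,I}f_{b,I}\in\cH_e$ satisfies $\ip{v_e}{q_e(A)}=|A|^2$.

\begin{lemma}\label{l.kappa}
For every $j\ge0$ and $t>0$, $\ \PP\big(\kappa_e\le t(1+\|W_e\|)^j\big)\le C_jt$. The same holds with $\|W\|$ in place of $\|W_e\|$.
\end{lemma}

\begin{proof}
Let $t\le1$. The function $g(x)=\max\{\ip xv:v\in\cM_e,\ \|v\|\le1\}$ is convex and equals $\|\pi(x)\|$ on $\Omega$. Define
\[
\Psi(x)=x-tv_e\ \text{ on }\{g=0\},\qquad \Psi(x)=x+t\nabla g(x)\ \text{ on }\Omega\cap\{g>0\}.
\]
In the second case $\nabla g=\pi/\|\pi\|$. The two images are disjoint, since $g=0$ on the first and $g>0$ on the second. By convexity, $\Psi$ is injective with Jacobian at least one.

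We claim that $\kappa_e(x')\ge ct$ at $x'=\Psi(x)$. In the first case $\phi_{x'}(A)\le-t|A|^2$, which suffices. In the second, put $v=\nabla g(x)$ and $\rho=g(x)+t$, and choose $h$ with $q_e(h)=\rho v$. Then $\phi_{x'}(h)=\rho^2/2$. Write $q_e(A)=\rho'v'$ with $\rho'\ge0$ and $v'\in\cM_e$ a unit vector. Since $\ip x{v'}\le g(x)$ and $t\le\rho$,
\[
\phi_{x'}(h)-\phi_{x'}(A)\ge\frac12(\rho-\rho')^2+\frac t2\rho'\|v-v'\|^2\ge\frac t{2\rho}\|q_e(A)-q_e(h)\|^2 .
\]
The claim follows from Lemma \ref{l.nondeg}(c), because $\max(|A-h|^2,|A+h|^2)\ge|h|^2\ge c\rho$.

Let $\omega(x)$ be $(1+\|x\|)^i$ times the Gaussian density. As $\|\Psi(x)-x\|\le Ct$, a change of variables gives
\[
\int_{\{\kappa_e\ge ct\}}\omega\ \ge\ \int\omega\circ\Psi\ \ge\ \int\omega-C_it .
\]
Thus $\E[(1+\|W_e\|)^i;\kappa_e\le t]\le C_it$ for all $t>0$. Take $i=j+2$ and sum over the events $l\le1+\|W_e\|<l+1$, $l\ge1$. This proves the first assertion. For the second, use $1+\|W\|\le(1+\|W_e\|)(1+\|W-W_e\|)$ and independence.
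\end{proof}

We shall use the following two published results.
\begin{enumerate}
\item[(F1)] Take a multinomial vector with $n$ trials and fixed positive cell probabilities. Delete one cell and add independent uniform variables on $(-\frac12,\frac12)$ to the other counts. The result is within total variation distance $Cn^{-1/2}$ of the Gaussian vector with the mean and covariance of those counts (\cite[Lemma 3.1]{Oui21}, following \cite{Car02}).
\item[(F2)] Suppose a family of subsets of $\mathbb R$ is defined by one first order formula in $(\mathbb R,+,\cdot,<,\exp)$ with varying real parameters. Then each member is a union of points and intervals, whose number is bounded independently of the parameters (\cite{Wil96} and \cite[Chapter 3]{vdD98}).
\end{enumerate}

\section{Maximum likelihood estimator of DPPs}

Let $Z_1,Z_2,\dots$ be independent with law $p^\star$, and let $\hat p$ be the empirical law of $Z_1,\dots,Z_n$. The vector $W_n=\sqrt n(\hat p/p^\star-1)\in\cH$ has identity covariance.

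\begin{definition}
An MLE $\hat L_n$ is any measurable choice of a maximizer over $\cS^{++}$ of $\hat\Phi_n(L)=\sum_J\hat p(J)\log p_L(J)$. It is defined arbitrarily if there is no maximizer. We let $\tilde L_n$ be the matrix nearest to $L^\star$ among the $D\hat L_nD$, $D\in\cD$, with ties broken uniformly at random.
\end{definition}

This is the normalization of \cite{BMRU17,HS23}, which measures the error modulo $\cD$. The tie-breaking rule is needed because $\cD^\star$ acts nontrivially when $k\ge2$.

\begin{lemma}\label{l.loc}
If a probability vector $p$ satisfies $\|p/p^\star-1\|\le c$, then $\sum_Jp(J)\log p_L(J)$ attains its maximum on $\cS^{++}$. In the $\cD$-orbit of any maximizer, the points nearest to $L^\star$ form one $\cD^\star$-orbit. Each such point $L$, with marginal kernel $K$, satisfies
\[
\|\psi(K-K^\star)\|+\|\psi(\Lambda^{-1}(L-L^\star))\|\le C\|p/p^\star-1\| .
\]
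\end{lemma}

\begin{proof}
Maximize over the compact set $\{0\preceq K\preceq I\}$, and let $p'$ be the law given by a maximizer. Then $\mathrm{KL}(p,p')\le\mathrm{KL}(p,p^\star)\le\|p/p^\star-1\|^2$. Pinsker's inequality gives $\|p'/p^\star-1\|\le C\|p/p^\star-1\|$.

Any $K$ with law $p^\star$ has $\det K>0$ and $\det(I-K)>0$, so it is one of the $DK^\star D$. By compactness, for small $c$ every maximizer is as close as we wish to one of these finitely many points. This proves the first two assertions. The bound follows from \eqref{e.ratio} and \eqref{e.KL}.
\end{proof}

\subsection{Strong consistency}

Let $\ell(\hat L_n,L^\star)=\min_{D\in\cD}|\hat L_n-DL^\star D|$. Theorem 3.3 of \cite{HS23} states that this loss tends to zero almost surely. We determine its exact rate.

\begin{theorem}\label{t.lil}
Let $\delta_n=(2\log\log n/n)^{1/4}$. Almost surely,
\begin{align*}
\limsup_{n\to\infty}\delta_n^{-2}\ell(\hat L_n,L^\star)&=\max\{|MUM|:\|q_0(U)\|\le1\}&&\text{if }k=1,\\
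\limsup_{n\to\infty}\delta_n^{-1}\ell(\hat L_n,L^\star)&=\max\{|MHM|:H^{\rm d}=0,\ \|\psi(H)\|\le1\}&&\text{if }k\ge2 .
\end{align*}
Both constants are positive and finite.
\end{theorem}

\begin{proof}
By the law of the iterated logarithm in finite dimension \cite[Chapter 8]{LT91}, almost surely $w_n=\delta_n^{-2}(\hat p/p^\star-1)$ is bounded and its cluster set is the closed unit ball of $\cH$. Use the parameter $\theta$ given by $K=K^\star+\theta_{\delta_n}$. By Lemma \ref{l.loc}, the value $\theta^{(n)}$ corresponding to $\tilde L_n$ stays bounded. Since $p_L/p^\star-1$ is centered, \eqref{e.ratio} gives, locally uniformly in $\theta$,
\begin{equation}\label{e.quad}
\delta_n^{-4}\big(\hat\Phi_n(L)-\hat\Phi_n(L^\star)\big)=\ip{w_n}{\psi(\theta)}-\tfrac12\|\psi(\theta)\|^2+o(1).
\end{equation}
So if $(w_n,\theta^{(n)})\to(w,\theta)$ along a subsequence, then $\psi(\theta)$ is a point of $\cM$ nearest to $w$, and $\|\psi(\theta)\|\le1$. Conversely, let $\|\psi(\theta)\|\le1$ and take a subsequence with $w_n\to\psi(\theta)$. We see that $\theta$ is a cluster point of $\theta^{(n)}$, up to the signs of the $H_e$. These signs do not affect $|MHM|$. Now apply \eqref{e.KL} and Lemma \ref{l.nondeg}(c).
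\end{proof}

\subsection{Berry-Esseen theorem}

From now on $\delta=n^{-1/4}$. The rescaled error is
\[
T_n=n^{1/2}(\tilde L_n-L^\star)^{\rm d}+n^{1/4}(\tilde L_n-L^\star)^{\rm o}.
\]
Fix an integer $d\ge2N^2$. Let $\cA_d$ be the class of subsets of $\cS$ defined by Boolean combinations of at most $d$ polynomial inequalities of degree at most $d$. It contains all ellipsoids and all linear preimages of orthants. It also contains all \emph{boxes}, by which we mean products of intervals, possibly degenerate or unbounded.

The L\'evy-Prokhorov distance $\mathbf d_{\rm P}(X,Y)$ is the infimum of the $t>0$ such that
\[
\PP(X\in A)\le\PP(Y\in A^t)+t\quad\text{and}\quad\PP(Y\in A)\le\PP(X\in A^t)+t
\]
for all Borel sets $A$, where $A^t$ is the closed $t$-neighbourhood of $A$. We write $\mathbf d_\square$ for the same infimum when only boxes $A$ are tested.

\begin{theorem}\label{t.main}
Let $L^\star\in\cS^{++}$ have $k$ blocks, and let $T$ be as in Definition \ref{d.limit}. There are constants $c,C>0$, depending only on $L^\star$ and $d$, such that the following holds for all large $n$.
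\begin{enumerate}
\item[(a)] If $k\le2$, then
\[
c\,n^{-1/2}\le\sup_{A\in\cA_d}|\PP(T_n\in A)-\PP(T\in A)|\le C\,n^{-1/2}.
\]
\item[(b)] If $k\ge3$, then
\[
c\,n^{-1/8}\le\mathbf d_\square(T_n,T)\le\mathbf d_{\rm P}(T_n,T)\le C\,n^{-1/8}.
\]
Moreover $\sup_x|\PP(T_n<x)-\PP(T<x)|\ge c$, where $<$ is taken entrywise.
\end{enumerate}
\end{theorem}

For $k=1$, part (a) gives Theorem 3.5 of \cite{HS23} with $n^{-1/2}$ in place of $n^{-1/4}$ and without the compactness hypothesis. Part (a) also gives $\mathbf d_\square(T_n,T)\le Cn^{-1/2}$. So the change of rate between two and three blocks occurs within a single distance.

\begin{proof}[Proof of Theorem \ref{t.main}(a)]
Put $\eta=n^{-1/2}$. There are five steps. The main one maps each Gaussian sample point $x$ to nearby data whose exact MLE is given by $\pi(x)$, with almost no loss of measure.

\medskip\noindent{\bf Step 1}. We claim that there is an $\cH$-valued $C^1$ map $F$, defined near $0$ in $\cH$, with Lipschitz derivative, $F(0)=0$ and $DF(0)=I$, such that for small $\theta$
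\begin{equation}\label{e.chart}
p_{L^\star+\Lambda(\theta)}/p^\star-1=F(\psi(\theta)).
\end{equation}
Let $k=2$, and write $A=H_{12}$ and $q=q_{\{1,2\}}$. The left side of \eqref{e.chart} is analytic in $(U,A)$ and even in $A$. Expanding $\log\det L_J$ and $\log\det(I+L)$ shows that, at each $J$, its quadratic part in $A$ is a sum of terms
\[
\Tr(A_1AA_2A^T)=-\ip{f_{1,A_1}f_{2,A_2}}{q(A)},
\]
with $A_1,A_2$ symmetric and analytic in $U$. Hence the left side equals
\[
\varrho_0(U)+\varrho_1(U)q(A)+\varrho_2(U,A\otimes A).
\]
Here the $\varrho_i$ are analytic, $\varrho_1(U)$ is a linear map into $\cH$, and $\varrho_2$ vanishes to second order in its second argument. By \eqref{e.ratio} and \eqref{e.KL}, $\varrho_0(U)=q_0(U)+O(|U|^2)$ and $\varrho_1(0)q(A)=q(A)$.

By Lemma \ref{l.nondeg}(c), $q$ is injective up to sign and is an immersion away from $0$. So its range meets the unit sphere in a compact embedded submanifold, on which $q(A)\mapsto A\otimes A$ is smooth. Extend this map smoothly to the sphere, and then to a map $\chi$ on $\cH_{\{1,2\}}$ that is positively homogeneous of degree one. For $y\in\cH$, let $q_0(U)$ and $y'$ be its projections on the range of $q_0$ and on $\cH_{\{1,2\}}$. Set
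\[
F(y)=y+[\varrho_0(U)-q_0(U)]+[\varrho_1(U)-\varrho_1(0)]y'+\varrho_2(U,\chi(y')).
\]
We have $D\chi=O(1)$ and $D^2\chi=O(1/\|y'\|)$, while the derivative of $\varrho_2$ in its second argument is $O(\|y'\|)$. So $F$ is $C^1$, with bounded second derivatives off the subspace $y'=0$. This proves the claim. For $k=1$, keep only the first two terms of $F$.

\medskip\noindent{\bf Step 2}. Consider frequencies $p^\star(1+\eta w)$ with $\|w\|\le\log n$. At $L=L^\star+\Lambda(\theta_\delta)$, with $y=\psi(\theta)$, the log-likelihood ratio against $L^\star$ is
\[
\Theta(w,y)=\eta^{-2}E_\star\big[(1+\eta w)\log(1+F(\eta y))\big].
\]
We write $\hat y(w)=y$ if the maximizers of the likelihood form a single $\cD$-orbit, whose points nearest to $L^\star$ are the $L^\star+\Lambda(\theta_\delta)$ with $\psi(\theta)=y$. Otherwise $\hat y(w)$ is undefined. Since $k\le2$, each set $\psi^{-1}(y)$, $y\in\cM$, is a $\cD^\star$-orbit with at most two points.

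Define an operator $\Xi(y)$ on $\cH$ by $\ip{\Xi(y)f}v=E_\star[f\cdot DF(y)v/(1+F(y))]$. It is Lipschitz in $y$, and $\Xi(0)=I$. As $DF(y)v$ is centered,
\[
\nabla_y\Theta(w,y)=\Xi(\eta y)\big(w-\eta^{-1}F(\eta y)\big).
\]
Fix an integer $1\le j\le\log n$. By Lemma \ref{l.loc}, when $\|w\|\le j$ it suffices to maximize over $y\in\cM$ with $\|y\|\le C_0j$, where $C_0\ge1$. For arguments of norm at most $C_0j$ and any $t\in[0,1]$, the maps $\nabla_y\Theta(w,y)-(w-y)$ and
\[
\Upsilon(x,y)=\eta^{-1}F(\eta y)-y+(1-t)\big(\Xi(\eta y)^{-1}-I\big)(x-y)
\]
are $\beta$-Lipschitz, where $\beta=C\eta j$ does not depend on $t$. Take $t=4\beta$. Let $\pi=\pi(x)$ be the projection on $\cM$. For $x\in\Omega$ with $\|x\|<j$, put
\[
\Psi_j(x)=(1-t)x+t\pi+\Upsilon(x,\pi)=\eta^{-1}F(\eta\pi)+(1-t)\,\Xi(\eta\pi)^{-1}(x-\pi).
\]
Then $\|\Psi_j(x)-x\|\le C_1\eta j^2$. So $\Psi_j$ maps
\[
\Omega_j=\{x\in\Omega:\ j-1+C_1\eta j^2<\|x\|<j-C_1\eta j^2\}
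\]
into the shell $j-1<\|w\|<j$. For $x\in\Omega_j$ and $w=\Psi_j(x)$ we have $\nabla_y\Theta(w,\pi)=(1-t)(x-\pi)$. For $y\in\cM$ with $\|y\|\le C_0j$, Taylor's formula and \eqref{e.proj} give
\[
\Theta(w,y)-\Theta(w,\pi)\le(1-t)\ip{x-\pi}{y-\pi}-\frac{1-\beta}2\|y-\pi\|^2\le-\frac{t-\beta}2\|y-\pi\|^2 .
\]
Therefore $\hat y(\Psi_j(x))=\pi(x)$ on $\Omega_j$.

\medskip\noindent{\bf Step 3}. Take two points of $\Omega_j$ at distance $a$, whose projections are at distance $b$. By the monotonicity in \eqref{e.proj}, their images under $\Psi_j$ are at distance at least
\[
\big((1-t)^2a^2+t^2b^2\big)^{1/2}-\beta(a^2+b^2)^{1/2}\ge(t-\beta)a .
\]
So $\Psi_j$ is injective. It is locally Lipschitz, and hence differentiable almost everywhere.

At a point of differentiability put $\Pi=D\pi(x)$. The derivative of $\Upsilon(x,\pi(x))$ in a direction $v$ has norm at most $\beta\|(v,\Pi v)\|$. View it as a linear map on the graph of $\Pi$, and extend it by zero on the orthogonal complement. This writes it as $E_1+E_2\Pi$, with $E_1,E_2$ of operator norm at most $\beta$. With $E_0=(1-t)I+E_1$,
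\[
\det D\Psi_j=\det E_0\cdot\det\big(I+\Pi^{1/2}E_0^{-1}(tI+E_2)\Pi^{1/2}\big).
\]
For small $\beta$, the operator $E_0^{-1}(tI+E_2)$ is within distance $t$ of $tI$, so its quadratic form is nonnegative. The last matrix above then has all singular values at least one. Thus $|\det D\Psi_j|\ge1-C\eta j$.

The Gaussian density at $\Psi_j(x)$ is at least $1-C\eta j^3$ times its value at $x$. The sets $\Psi_j(\Omega_j)$ are disjoint, and $\PP(W\notin\bigcup_j\Omega_j)\le C\eta$. Changing variables and summing over $j$, we obtain for every Borel set $\cB\subset\cM$
\begin{equation}\label{e.transport}
\PP(\hat y(W)\in\cB)\ge\sum_j(1-C\eta j^3)\,\PP(W\in\Omega_j,\ \pi(W)\in\cB)\ge\PP(\pi(W)\in\cB)-C\eta .
\end{equation}

\medskip\noindent{\bf Step 4}. Let $A\in\cA_d$. Let $\cB_1$ be the set of $y\in\cM$ for which $\Lambda(\psi^{-1}(y))$ meets $A$, and $\cB_2$ the set for which it is contained in $A$. Then
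\[
\PP(T\in A)=\frac12\sum_{i=1}^2\PP(\pi(W)\in\cB_i),\qquad \PP(T_n\in A)\ge\frac12\sum_{i=1}^2\PP(\hat y(W_n)\in\cB_i).
\]
The sets $\{w:\hat y(w)\in\cB_i\}$ are defined by finitely many first order formulas in $(\mathbb R,+,\cdot,<,\exp)$, with $n$, $L^\star$ and the coefficients defining $A$ as parameters. By (F2), each line meets such a set in at most $C$ points and intervals.

Add the uniform variables of (F1) to the counts $n\hat p(J)$, $J\ne\emptyset$, one at a time, adjusting the count of $\emptyset$ to keep the total equal to $n$. When treating $J$, condition on the counts of the other nonempty sets and on the variables already added. The data then range over a line. The count of $J$ is binomial, with a fixed success probability in $(0,1)$ and, except with probability $e^{-cn}$, at least $cn$ trials. Its atoms are then at most $C\eta$. Membership in the set can change only if this count is within $\frac12$ of one of at most $C$ endpoints. So each addition changes the probability of the set by at most $C\eta$. By (F1),
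\[
|\PP(\hat y(W_n)\in\cB_i)-\PP(\hat y(W)\in\cB_i)|\le C\eta .
\]
With \eqref{e.transport}, this gives $\PP(T_n\in A)\ge\PP(T\in A)-C\eta$. The same inequality for the complement of $A$ completes the upper bound.

\medskip\noindent{\bf Step 5}. A maximizer satisfies $\sum_J\hat p(J)L_J^{-1}=(I+L)^{-1}$, where $L_J^{-1}$ is padded with zeros. Multiplying by $L$ gives $K_{11}=\sum_{J\ni1}\hat p(J)$, as noted in \cite{BMRU17}. Put $\mu=\lfloor nK^\star_{11}\rfloor/n$. By Stirling's formula and Lemma \ref{l.loc}, with probability at least $c\eta$ the matrix $\tilde L_n$ satisfies $K_{11}=\mu$, that is,
\[
(1-\mu)\det(I+L)=\det\big((I+L)_{[N]\setminus\{1\}}\big).
\]
After rescaling, this equation defines a set $A\in\cA_d$. For fixed off-diagonal entries it is a nontrivial polynomial equation in the diagonal entries. Given $T^{\rm o}$, the matrix $T^{\rm d}$ has a density. So $\PP(T\in A)=0$, which proves the lower bound.
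\end{proof}

\section{Kernels with three or more blocks}

When $k\ge3$, the signs of the $H_e$ cannot all be changed by $\cD^\star$. The limit criterion does not see the product of the signs around a cycle of blocks. For a cycle of length $m$, this product first affects the likelihood at order $\delta^{m-2}$. We expand the likelihood to that order, show that the signs it selects are uniform, and then prove Theorem \ref{t.main}(b).

\subsection{Expansion of the likelihood}

Put $R=1+\|W\|$, and write $X\lesssim Y$ for $X\le CR^CY$. By (F1), we can couple $W$ with the sample so that the event
\[
\cG=\{W_n=W+\delta^2\xi\text{ with }\|\xi\|\le C,\text{ and }R\le\log n\}
\]
has probability at least $1-C\delta^2$. On $\cG$, choose measurably one representative of the MLE nearest to $L^\star$, and write its marginal kernel as $K^\star+\hat\theta_\delta$. By Lemma \ref{l.loc}, $|\hat\theta|\le CR$. The matrix $\hat\theta=\hat U+\hat H$ maximizes $\cL_\delta$, where
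\begin{equation}\label{e.L}
\cL_z(\theta)=E_\star\big[(z^{-4}+z^{-2}W+\xi)\log\det(I+G\theta_z)\big].
\end{equation}

Insert $\log\det(I+X)=\sum_{j\ge1}(-1)^{j-1}\Tr(X^j)/j$, and expand each trace in blocks. The terms are indexed by a closed walk $f=(a_1,\dots,a_j)$ on $[k]$ and by a \emph{type} $1$, $W$ or $\xi$, according to the summand taken from the first factor in \eqref{e.L}. We call the $a_i$ \emph{labels}. A loop at $a$ carries $U_{aa}$ and has weight two. A step from $a$ to $b\ne a$ carries $H_{ab}$ and has weight one. Let $|f|$ be the total weight and $v(f)$ the number of distinct labels.

A term of type $1$ vanishes if some label occurs only once, since the $G_a$ are independent and centered. We discard these terms and call the others \emph{faces}. The \emph{order} $r(f)$ of a face is its power of $z$. It equals $|f|-4$, $|f|-2$ or $|f|$, according to the type. A face is \emph{simple} if it has type $W$ and $j=v(f)\ge2$. It is \emph{quartic} if it has type $1$ and walk $(a,b,a,b)$ with $a\ne b$.

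\begin{lemma}\label{l.face}
Every face satisfies $r(f)\ge\max(0,v(f)-2)$. If $r(f)=v(f)-2$, the face is simple or quartic. The faces of order zero with more than one label are the quartic faces and the simple faces $(a,b)$. The faces of order one are the simple triangles.
\end{lemma}

\begin{proof}
Always $|f|\ge\max(2,v(f))$, and $|f|=v(f)$ only if there is no loop and no repeated label. This settles types $W$ and $\xi$. For type $1$ we have $j\ge2v(f)$. If $v(f)=1$, then $r(f)=2j-4$ is even and nonnegative. If $v(f)=2$, then $|f|$ is even and at least $4$, with equality only for quartic faces. If $v(f)\ge3$, then $r(f)\ge2v(f)-4$, which exceeds both $1$ and $v(f)-2$.
\end{proof}

In particular $\cL_z$ is holomorphic at $z=0$. Computing as in \eqref{e.quad}, we get $\cL_z=\cL_0+z\cL'+O(z^2)$, with
\begin{align}
\cL_0(\theta)&=\ip W{q_0(U)}-\tfrac12\|q_0(U)\|^2+\sum_e\phi_{W_e}(H_e),\label{e.L0}\\
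\cL'(\theta)&=2\sum_{a<b<c}\ip W{\Tr(G_aH_{ab}G_bH_{bc}G_cH_{ca})}.\label{e.L1}
\end{align}
On $\cG$, the series converges absolutely for complex $z,\theta$ with $|z|\le\delta^{0.9}$ and $|\theta|\le CR$. There $\cL_z-\cL_0$ and its first two derivatives in $\theta$ have size $\lesssim|z|$.

Choose signs $\hat\epsilon_e$ that minimize $|\hat H_e-\hat\epsilon_eh_e|$. Replacing $\hat H_e$ by $\hat\epsilon_eh_e$ cannot increase $\cL_\delta$. By \eqref{e.growth} and \eqref{e.L0}, this gives $\kappa_e|\hat H_e-\hat\epsilon_eh_e|^2\lesssim\delta|\hat H_e-\hat\epsilon_eh_e|$. The same argument applies to $\hat U$. Hence, on $\cG$,
\begin{equation}\label{e.first}
|\hat U-u|\lesssim\delta,\qquad|\hat H_e-\hat\epsilon_eh_e|\lesssim\delta/\kappa_e .
\end{equation}

Call a pair \emph{active} if $h_e\ne0$, and let $\Gamma$ be the graph on $[k]$ formed by the active pairs. Split $\theta$ into $x=(U,(H_e)_{e\in\Gamma})$ and $y=(H_e)_{e\notin\Gamma}$. For each pair define a symmetric operator $Q_e$ by $\ip W{q_e(A)}=-\frac12A\cdot Q_eA$, where the dot is the Frobenius pairing. For inactive $e$, letting $A\to0$ in \eqref{e.growth} gives $Q_e\succeq2\kappa_eI$. Let $Q$ be the direct sum of the inactive $Q_e$, and write
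\[
\cL_z(x,y)=-\tfrac12y\cdot Qy+\cV(z,x,y).
\]
Thus $\cV$ is the sum of all faces except the simple faces $(a,b)$ on inactive pairs.

The equation $\nabla_y\cL_z=0$ reads
\begin{equation}\label{e.fixed}
y=Q^{-1}\nabla_y\cV(z,x,y).
\end{equation}
Since $\nabla_y\cV(0,x,y)$ is cubic in $y$, this equation has a unique formal power series solution $y(z,x)$ with $y(0,x)=0$. Iterating \eqref{e.fixed} from $y=0$ fixes one more coefficient at each step. We define the profile series
\begin{equation}\label{e.profile}
P(z,x)=\cL_z(x,y(z,x))=\sum_{r\ge0}z^rP_r(x).
\end{equation}

\subsection{Diagrams}

A \emph{diagram} is a finite tree whose nodes are faces of $\cV$. Each edge of the tree, called a \emph{link}, matches a step of one face with a step of the other along the same inactive pair. Every inactive step is matched exactly once. Let $n_e$ be the number of links along $e$. The order of a diagram, or of a subtree, is the sum of the orders of its faces. The \emph{amplitude} of a diagram is the product of its faces, with the powers of $z$ removed and with the two copies of $H_e$ at each link contracted against $Q_e^{-1}$.

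One iteration of \eqref{e.fixed} chooses a face, differentiates one of its inactive steps, and substitutes the previous iterate in the others. It follows that $P_r(x)$ is a finite linear combination of amplitudes of diagrams of order $r$. The coefficients are numbers that depend only on the diagram. A diagram with one face appears exactly as it does in $\cV$. For $|x|\le CR$ and bounded order, an amplitude and its gradient in $x$ have size
\begin{equation}\label{e.amp}
\lesssim\prod_{e\notin\Gamma}\kappa_e^{-n_e}.
\end{equation}

Two closed walks with a matched step can be glued, by deleting that step from both and concatenating what remains. So the steps of a subtree that are not matched inside it form a closed walk through all its labels, its \emph{boundary}. The boundary of a whole diagram consists of loops and edges of $\Gamma$.

For $\sigma\in\{\pm1\}^\Gamma$, let $\sigma x$ be obtained from $x$ by multiplying each $H_e$ by $\sigma_e$. The sign of a walk is the product of $\sigma$ over its steps, with loops counted as $+1$. If every cycle of $\Gamma$ is positive, then $\sigma_{ab}=d_ad_b$ for some signs $d_a$. We then call $\sigma$ a \emph{switching}. Switchings are exactly the sign changes produced by $\cD^\star$.

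Suppose $\sigma$ is not a switching, and let $m=m(\sigma)\in[3,k]$ be the length of a shortest negative cycle. Every negative closed walk in $\Gamma$ contains a negative cycle, so it has at least $m$ distinct labels. Call a diagram \emph{negative} if its boundary is negative. These are the diagrams whose amplitudes change sign under $x\mapsto\sigma x$; all other amplitudes are unchanged.

The next lemma controls the small denominators in \eqref{e.amp}.

\begin{lemma}\label{l.diagram}
Consider a negative diagram of order $m-2+s$.
\begin{enumerate}
\item[(a)] We have $s\ge0$. If $s\le1$, then $n_e\le1$ for all $e$.
\item[(b)] If $s\ge1$, then $n_e\le2s$ for all $e$, with equality for at most one $e$.
\item[(c)] If $s=0$, the boundary is a negative cycle $\cC$ of length $m$. All faces are simple, and they are the cells of a dissection of the polygon $\cC$ by noncrossing chords.
\end{enumerate}
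\end{lemma}

\begin{proof}
\noindent{\bf Step 1}. Build a subtree $\cT$ one face at a time. Each face $f$ after the first shares the two labels of its link, so it adds at most $v(f)-2\le r(f)$ new labels. Hence the number of labels and the order of $\cT$ satisfy
\begin{equation}\label{e.count}
v(\cT)\le r(\cT)+2 .
\end{equation}
Equality forces every face to be simple or quartic. Applied to the whole diagram, \eqref{e.count} gives $s\ge0$.

\medskip\noindent{\bf Step 2}. Fix $e=\{a,b\}$ with $n_e\ge1$, and cut all links along $e$. We get $n_e+1$ \emph{pieces}, which themselves form a tree. The degree of a piece in this tree is its number of steps along $e$. A quartic face on $e$ is a piece by itself, of degree four. We call the other pieces \emph{ordinary}.

By Lemma \ref{l.face}, in an ordinary piece every face with a step along $e$ has order at least one, and order at least two if it has several such steps. So an ordinary piece has order at least one, and at least two if it is not a leaf.

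We claim that \eqref{e.count} is strict for an ordinary piece that is not a leaf. If two of its steps along $e$ lie in one face, that face is neither simple nor quartic, and the claim follows. Otherwise they lie in different faces $f$ and $f'$. Build the piece starting from $f$. The link that attaches $f'$ is not along $e$. So one of $a,b$ is a label of $f'$ that lies outside this link and has already been seen. Thus $f'$ adds at most $v(f')-3$ labels, which proves the claim.

\medskip\noindent{\bf Step 3}. Let $i_0$ be the number of quartic pieces, $i_1$ the number of ordinary pieces, and $i_2$ the number of ordinary pieces that are not leaves. The tree of pieces has at least $2+2i_0$ leaves, all of them ordinary. Hence
\begin{equation}\label{e.ne}
i_1\ge2+2i_0,\qquad n_e=i_0+i_1-1\le\tfrac32i_1-2 .
\end{equation}

Choose a leaf $\cT_1$, and extend $\sigma$ to $e$ so that the boundary of $\cT_1$ is positive. The product of the signs of all pieces is $-1$, and quartic pieces are positive. So some other ordinary piece $\cT_2$ is negative. In its boundary, replace each step along $e$ by the walk between $a$ and $b$ formed by the rest of the boundary of $\cT_1$. The result is a negative closed walk in $\Gamma$, possibly with loops. The two pieces share the labels $a$ and $b$, so
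\begin{equation}\label{e.two}
m\le v(\cT_1)+v(\cT_2)-2\le r(\cT_1)+r(\cT_2)+2-\mathbf 1\{\cT_2\text{ is not a leaf}\}.
\end{equation}
Adding the orders of the other ordinary pieces gives
\begin{equation}\label{e.s}
s\ge i_1-2+i_2 .
\end{equation}

If $n_e\ge2$, some piece is not a leaf. Then either $i_0\ge1$ and $i_1\ge4$, or $i_2\ge1$ and $i_1\ge3$. In both cases $s\ge2$. This proves (a).

By \eqref{e.ne} and \eqref{e.s}, $n_e\le\frac32s+1$, which is less than $2s$ when $s\ge3$. To prove (b), it remains to treat $s=2$ and $n_e=4$. Then $i_1=4$ and $i_2=0$, so there are four leaves around one quartic piece. By \eqref{e.two}, $r(\cT_1)+r(\cT_2)=m-2$, and the other two leaves have order one. Linking $\cT_1$ directly to $\cT_2$ gives a negative diagram with $s=0$. By (a), it has at most one link along each pair.

The other two leaves contain no link. Indeed, a leaf piece with an internal link contains a face of degree one in the original diagram, different from the face that carries its step along $e$. Both faces have positive order by Lemma \ref{l.face}, so the piece has order at least two. Thus $n_{e'}\le1$ for all $e'\ne e$, and (b) follows.

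\medskip\noindent{\bf Step 4}. If $s=0$, equality holds in \eqref{e.count} for the whole diagram. Quartic faces on inactive pairs are excluded by (a). A face whose label set is an active pair has no links, so it would be the whole diagram, contrary to $m\ge3$. Hence every face is simple and has at least three steps. Each link deletes two steps, so the boundary has $2+\sum_f(|f|-2)=m$ steps. A negative closed walk of length $m$ is a cycle. Polygons glued along sides in the pattern of a tree dissect their boundary polygon, and (c) follows.
\end{proof}

\subsection{The limiting signs}

Let $\cF$ be the $\sigma$-field generated by the $W_S$ with $|S|\le2$. Then $u$, $\Gamma$ and all $h_e,\kappa_e,Q_e$ are $\cF$-measurable. For $\epsilon\in\{\pm1\}^\Gamma$ put $x^\epsilon=(0,(\epsilon_eh_e)_{e\in\Gamma})$. If $\sigma$ is not a switching and $m=m(\sigma)$, define
\[
\Delta(\epsilon,\sigma)=P_{m-2}(x^\epsilon)-P_{m-2}(\sigma x^\epsilon).
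\]
Only the diagrams of Lemma \ref{l.diagram}(c) contribute to this difference. They involve neither $U$ nor $\xi$, so $\Delta$ is a function of $W$ alone. We say that $\epsilon$ \emph{wins} if $\Delta(\epsilon,\sigma)>0$ for every $\sigma$ that is not a switching.

\begin{lemma}\label{l.sign}
Condition on $\cF$.
\begin{enumerate}
\item[(a)] For each $\epsilon$ and $\sigma$ as above, $\Delta(\epsilon,\sigma)=b_1g+b_0$. Here $g$ is a standard Gaussian coordinate of $W$, $b_0$ depends only on the orthogonal coordinates, and $b_1$ is $\cF$-measurable with $b_1\ge c\prod_{e\in\Gamma}\kappa_e^{1/2}$.
\item[(b)] Almost surely, the winning sign vectors form exactly one class modulo switchings. This class is uniformly distributed over all classes.
\end{enumerate}
\end{lemma}

\begin{proof}
A shortest negative cycle $\cC$ is \emph{isometric}: distances along $\cC$ equal distances in $\Gamma$. Otherwise a shortcut would form two closed walks of length less than $m$ with the two arcs of $\cC$, and one of them would be negative.

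(a) Fix such a cycle $\cC$, with vertex set $S$. It has no chord in $\Gamma$, so it is the only cycle with vertex set $S$. By Lemma \ref{l.nondeg}(b), a simple face with label set $S'$ involves $W$ only through $W_{S'}$. So $W_S$ enters $\Delta$ only through the one-face diagrams given by the $2m$ parametrizations of $\cC$. Together they contribute $\pm4\ip{W_S}\tau$, where $\tau$ is the trace of Lemma \ref{l.nondeg}(b) formed with the $h_e$, $e\in\cC$. That lemma and \eqref{e.hlower} give the bound on $b_1=4\|\tau\|$.

(b) Set $\xi=0$, and consider the vectors $(P_r(x^\epsilon))_{1\le r\le k-2}$. They are invariant under switchings. By (a) and Lemma \ref{l.diagram}(a), the vectors for $\epsilon$ and $\sigma\epsilon$ almost surely first differ at $r=m(\sigma)-2$. So the winners are the lexicographic maximizers, and they form one class.

To prove uniformity, we first show that all isometric cycles containing a given set $S$ induce the same cyclic order on $S$, up to reversal. Say that $a'$ is between $a$ and $b$ if $\dist(a,b)=\dist(a,a')+\dist(a',b)$ in $\Gamma$. For vertices of an isometric cycle, this means that $a'$ lies on a shortest arc from $a$ to $b$.

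Consider two disjoint pairs of vertices of such a cycle. If they interlace, each pair has a member of the other between its two points. If they do not interlace, this property fails. Indeed, it would force the two disjoint arcs spanned by the pairs each to have at least half the length of the cycle. So interlacing is determined by the metric of $\Gamma$. Two points of $S$ are consecutive exactly when no pair in $S$ interlaces them, which proves the assertion.

Now let $\gamma\in\{\pm1\}^\Gamma$, extended by $+1$ to inactive pairs. If $|S|\ge3$ and $S$ lies on an isometric cycle, let $\gamma(S)$ be the product of $\gamma$ over the consecutive pairs of $S$. Otherwise let $\gamma(S)=1$. The vector $W^\gamma=\sum_S\gamma(S)W_S$ has the same conditional law as $W$.

In a dissection of $\cC$, each cell visits its labels in the cyclic order of $\cC$. So replacing $W$ by $W^\gamma$ multiplies the amplitude by $\prod_{e\in\cC}\gamma_e$. Replacing $\epsilon$ by $\gamma\epsilon$ has the same effect. Thus $\epsilon$ wins for $W^\gamma$ if and only if $\gamma\epsilon$ wins for $W$. All sign vectors therefore win with the same conditional probability.
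\end{proof}

\subsection{Proof of Theorem \ref{t.main}(b)}

\begin{proof}
Steps 1 to 4 give the upper bound, and Step 5 gives the lower bounds.

\medskip\noindent{\bf Step 1}. Put $\alpha=2-1/(10k)$ and
\[
\zeta=\delta\sum_e\kappa_e^{-2}\prod_{e'\ne e}\kappa_{e'}^{-\alpha},
\]
where $e$ and $e'$ range over all pairs. Apply Lemma \ref{l.kappa} to the $e$th summand, conditionally on $W-W_e$. For fixed $j$ and all $t>0$ this gives
\[
\PP(R^j\zeta>t)\le C(\delta/t)^{1/2}\sum_e\E\Big[(1+\|W-W_e\|)^{j/2}\prod_{e'\ne e}\kappa_{e'}^{-\alpha/2}\Big].
\]
The expectations are finite by H\"older's inequality, independence and Lemma \ref{l.kappa}, because $\alpha/2<1$. Taking $t=1$, and then integrating over $0<t<1$, we get
\begin{equation}\label{e.zeta}
\PP(\zeta>1)\le C\delta^{1/2},\qquad\E\min(1,R^j\zeta)\le C_j\delta^{1/2}.
\end{equation}
Let $\cG'=\cG\cap\{\zeta\le1\}$. On this event $\kappa_e\ge\delta^{1/2}$ for all $e$.

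\medskip\noindent{\bf Step 2}. Work on $\cG'$, and let $x$ be real with $|x|\le CR$. For complex $z,y$ with $|z|\le\delta^{0.9}$ and $|y|\le\delta^{0.3}$, we have
\[
|\nabla_y\cV|\lesssim|y|^3+|z|,\qquad|\nabla_y^2\cV|\lesssim|y|^2+|z| .
\]
The operator norm of $Q^{-1}$ is at most $\delta^{-1/2}$, and $R\le\log n$. So the right side of \eqref{e.fixed} is a contraction of the ball $|y|\le\delta^{0.3}$. Its fixed point is holomorphic in $z$, real for real $z$, and zero at $z=0$. Hence \eqref{e.profile} is the Taylor series of a holomorphic function of size $\lesssim1$ on $|z|<\delta^{0.9}$. By Cauchy's estimate,
\begin{equation}\label{e.tail}
\Big|P(\delta,x)-\sum_{r\le10k}\delta^rP_r(x)\Big|\lesssim\delta^k .
\end{equation}

Write $\hat\theta=(\hat x,\hat y)$. By \eqref{e.first}, $|\hat y|\lesssim\delta^{1/2}$. Since $\hat y$ solves \eqref{e.fixed}, it equals $y(\delta,\hat x)$. So $P(\delta,\hat x)$ is the maximum of $\cL_\delta$. Also $P(\delta,\sigma\hat x)$ is a value of $\cL_\delta$ at an admissible real point. Therefore
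\begin{equation}\label{e.opt}
P(\delta,\hat x)\ge P(\delta,\sigma\hat x)\quad\text{for all }\sigma .
\end{equation}

\medskip\noindent{\bf Step 3}. Suppose $\sigma$ is not a switching. Put $m=m(\sigma)$ and $\varkappa=\prod_{e\in\Gamma}\kappa_e^{1/2}$. We claim that on $\cG'$
\begin{equation}\label{e.compare}
\Big|\frac{P(\delta,\hat x)-P(\delta,\sigma\hat x)}{\delta^{m-2}}-\Delta(\hat\epsilon,\sigma)\Big|\lesssim\zeta\varkappa .
\end{equation}
There are three sources of error. First, the remainder \eqref{e.tail} contributes $\lesssim\delta\le\zeta\varkappa$.

Second, a negative diagram with $1\le s\le10k$ contributes $\lesssim\delta^s\prod_{e\notin\Gamma}\kappa_e^{-n_e}$ by \eqref{e.amp}. By Lemma \ref{l.diagram}(b), one exponent is at most $2s$ and all the others are at most $2s-1\le\alpha s$. So this contribution is $\lesssim\zeta^s\varkappa\le\zeta\varkappa$.

Third, in the diagrams with $s=0$ we replace $\hat H_e$ by $\hat\epsilon_eh_e$ for $e\in\Gamma$. By \eqref{e.first}, \eqref{e.amp} and Lemma \ref{l.diagram}(a), the error is
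\[
\lesssim\delta\sum_{e\in\Gamma}\kappa_e^{-1}\prod_{e'\notin\Gamma}\kappa_{e'}^{-1}\le\zeta\varkappa .
\]
This proves \eqref{e.compare}.

If $\hat\epsilon$ does not win, then $\Delta(\hat\epsilon,\sigma)\le0$ for some $\sigma$. On $\cG'$, \eqref{e.opt} and \eqref{e.compare} then give $|\Delta(\hat\epsilon,\sigma)|\le CR^C\zeta\varkappa$. We bound the probability of this inequality for each fixed $\epsilon$ and $\sigma$, using Lemma \ref{l.sign}(a).

Condition on $\cF$ and on the part $W'$ of $W$ orthogonal to the coordinate $g$. With $R'=1+\|W'\|$, we have $R'\le R\le R'(1+|g|)$. For all real $b$ and all $t>0$,
\[
\PP\big(|g-b|\le t(1+|g|)^C\big)\le C't ,
\]
as one sees by splitting according to the integer part of $|g|$. So the conditional probability is at most $C\min(1,(R')^C\zeta)$. Summing over the boundedly many $\epsilon,\sigma$ and using \eqref{e.zeta}, we obtain
\begin{equation}\label{e.win}
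\PP(\cG'\text{ holds and }\hat\epsilon\text{ wins})\ge1-C\delta^{1/2}.
\end{equation}

\medskip\noindent{\bf Step 4}. Let $\epsilon^*=\hat\epsilon$ on the event in \eqref{e.win}. Elsewhere, let $\epsilon^*$ be the first winning vector in some fixed order. Let $\theta^*$ have block diagonal part $u$ and off-diagonal blocks $\epsilon^*_eh_e$.

Conjugate both $\theta^*$ and our representative of the MLE by the same independent uniform element of $\cD^\star$. The latter becomes $\tilde L_n$. The signs of the former become uniform on the winning class. By Lemma \ref{l.sign}(b), they are then uniform on $\{\pm1\}^\Gamma$ given $\cF$. So applying $\Lambda$ to the conjugated $\theta^*$ gives a copy of $T$.

By \eqref{e.KL} and \eqref{e.first}, on the event in \eqref{e.win} we have $|T_n-T|\lesssim\delta\sum_e\kappa_e^{-1}$. Lemma \ref{l.kappa} now gives
\[
\PP(|T_n-T|>\delta^{1/2})\le C\delta^{1/2}.
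\]
Hence $\mathbf d_{\rm P}(T_n,T)\le C\delta^{1/2}=Cn^{-1/8}$.

\medskip\noindent{\bf Step 5}. In this step the subscript $12$ refers to the pair of blocks $\{1,2\}$. We show that for $\delta\le t\le\delta^{1/2}$,
\begin{equation}\label{e.lower}
\PP(|(T_n)_{12}|\le t)\le\PP(T_{12}=0)-c\,\delta/t+C\delta^{1/2}.
\end{equation}
Note that $T_{12}=0$ exactly when $h_{12}=0$.

Suppose first that $\cG$ holds, $h_{12}\ne0$ and $|(T_n)_{12}|\le t$. Then \eqref{e.KL}, \eqref{e.hlower} and \eqref{e.first} give $\kappa_{12}^{1/2}\lesssim\delta^{1/2}+\delta/\kappa_{12}$. This implies $\kappa_{12}\lesssim\delta^{1/2}$, which has probability at most $C\delta^{1/2}$. It therefore suffices to find an event of probability at least $c\delta/t$ on which $h_{12}=0$ and, if $\cG$ holds, $|(T_n)_{12}|>t$.

Let $\lambda$ be the least eigenvalue of $Q_{12}$, and let $A$ be a unit eigenvector for it, chosen measurably. Put $\tau=\Tr(G_1AG_2h_{23}G_3h_{13}^T)$. For a constant $c_1\in(0,1]$ to be chosen, consider the event on which $R\le C$ and
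\begin{enumerate}
\item[(i)] $0<\lambda\le c_1\delta/t$;
\item[(ii)] $\{1,3\}$ and $\{2,3\}$ are active, $\{1,a\}$ is inactive for all $a\ge4$, and $\kappa_e\ge c$ for all these pairs;
\item[(iii)] $|\ip W\tau|\ge\|\tau\|$.
\end{enumerate}

Subtracting $\rho v_e$ from $W_e$ adds $2\rho I$ to $Q_e$. Conditioning on the part of $W_{12}$ orthogonal to $v_{12}$, we see that (i) and $\|W_{12}\|\le C$ hold together with probability at least $cc_1\delta/t$. The same argument shows that any pair is inactive with positive probability. Any pair is also active with positive probability, since it is active whenever $Q_e$ has a negative diagonal entry. As $\kappa_e>0$ almost surely, (ii) has positive probability for small $c$. Given $\cF$, condition (iii) concerns one standard Gaussian coordinate of $W_{\{1,2,3\}}$. By independence of the $W_S$, our event has probability at least $cc_1\delta/t$ if $C$ is large.

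On this event $h_{12}=0$, because $\lambda>0$. Also $\|\tau\|\ge c$, by Lemma \ref{l.nondeg}(b) and \eqref{e.hlower}. Suppose that in addition $\cG$ holds and $|(T_n)_{12}|\le t$. Then $|\hat H_{12}|\le Ct$ by \eqref{e.KL}. The derivative of $\cL_\delta$ at $\hat\theta$, with respect to $H_{12}$ in the direction $A$, is zero. By \eqref{e.L0}, \eqref{e.L1}, \eqref{e.first} and (ii), this reads
\[
0=-\lambda\,A\cdot\hat H_{12}+O(t^3)\pm2\delta\ip W\tau+O(\delta^2).
\]
Hence $c\delta\le Cc_1\delta+C\delta^{3/2}$, where $c$ and $C$ do not depend on $c_1$. This is impossible for small $c_1$ and large $n$, and \eqref{e.lower} follows.

The set $\{\theta:\theta_{12}=0\}$ is a box, and its $t$-neighbourhood lies in $\{|\theta_{12}|\le t\}$. Take $t=c_2\delta^{1/2}$ with $c_2$ small. Then \eqref{e.lower} gives $\PP(T_{12}=0)>\PP(|(T_n)_{12}|\le t)+t$, so $\mathbf d_\square(T_n,T)\ge c_2n^{-1/8}$.

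Finally, take $t=\delta$. Then \eqref{e.lower} shows that the probabilities of this box under $T_n$ and $T$ differ by at least a positive constant. The probability of a box is a limit of signed sums of at most $2^{N^2}$ orthant probabilities. So the Kolmogorov distance is also bounded below by a positive constant.
\end{proof}

\section{Diagonal kernels}

The limit has a closed form when the items are independent. Let $L^\star=\mathrm{diag}(\lambda_1,\dots,\lambda_N)$ with $N\ge2$, so that $k=N$. Each $G_i$ is a scalar with variance $(1+\lambda_i)^2/\lambda_i$, and each cone $\cM_e$ is a half-line. Let $g_i$ and $g_{ij}=g_{ji}$ be independent standard normal variables, and let $g^+=\max(g,0)$. Definition \ref{d.limit} becomes
\begin{align*}
T_{ij}&=\epsilon_{ij}(\lambda_i\lambda_j)^{1/4}\sqrt{(1+\lambda_i)(1+\lambda_j)\,g_{ij}^+}\qquad(i\ne j),\\
T_{ii}&=(1+\lambda_i)\sqrt{\lambda_i}\,\Big(g_i+\sum_{j\ne i}\sqrt{\lambda_j}\,g_{ij}^+\Big).
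\end{align*}
So the diagonal entries converge at the parametric rate, but their limits are biased and not Gaussian. The graph $\Gamma$ contains each edge independently with probability $\frac12$. The constant in Theorem \ref{t.lil} is
\[
\sqrt2\,\Big(\sum_{i<j}\lambda_i\lambda_j(1+\lambda_i)^2(1+\lambda_j)^2\Big)^{1/4}.
\]

For $N=2$, this is the two-by-two kernel of \cite[Section 5]{HS23} with off-diagonal entry zero. That case is excluded from the central limit theorem there, and Theorem \ref{t.main}(a) covers it with rate $n^{-1/2}$.

The case $N=3$ illustrates the exponent in Theorem \ref{t.main}(b). If $g_{13},g_{23}>0$ and $g_{12}<0$, then $T_{12}=0$, but the triangle term \eqref{e.L1} moves $(T_n)_{12}$ to a value of order $\delta/|g_{12}|$. A mass of order $\delta/t$ thus leaves the $t$-neighbourhood of the atom at zero. Mass and distance balance at $t=\delta^{1/2}=n^{-1/8}$.

\section{Conclusion}

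We have found the limit law of the MLE of a finite DPP at every positive definite kernel, the exact almost sure rate, and the exact order of the error in the distributional approximation. With two blocks the classical Berry-Esseen order $n^{-1/2}$ survives the singularity of the Fisher information. With three or more blocks, the distribution functions do not converge uniformly, and the L\'evy-Prokhorov distance has order $n^{-1/8}$.

Our constants depend on $L^\star$, and hence on $N$, and we have not tracked this dependence. The results also do not cover kernels that approach a reducible kernel as $n$ grows, or singular kernels, for which some subsets have probability zero. We leave these cases open.

\begin{thebibliography}{BMRU17}

\bibitem[Bar26]{Bar26} Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.

\bibitem[BMRU17]{BMRU17} V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel. Maximum likelihood estimation of determinantal point processes. arXiv:1701.06501, 2017.

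\bibitem[Car02]{Car02} A. V. Carter. Deficiency distance between multinomial and multivariate normal experiments. \emph{Ann. Statist.}, 30:708--730, 2002.

\bibitem[CC95]{CC95} L. A. Caffarelli and X. Cabr\'e. \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society, 1995.

\bibitem[Che54]{Che54} H. Chernoff. On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.}, 25:573--578, 1954.

\bibitem[Drt09]{Drt09} M. Drton. Likelihood ratio tests and singularities. \emph{Ann. Statist.}, 37:979--1012, 2009.

\bibitem[FSZ23]{FSZ23} H. Friedman, B. Sturmfels, and M. Zubkov. Likelihood geometry of determinantal point processes. arXiv:2307.13486, 2023.

\bibitem[GL25]{GL25} C. Gouri\'eroux and Y. Lu. A simple estimator of the correlation kernel matrix of a determinantal point process. arXiv:2505.14529, 2025.

\bibitem[HS23]{HS23} Y. Hu and H. Shi. Asymptotic properties of maximum likelihood estimators for determinantal point processes. arXiv:2307.00733, 2023.

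\bibitem[KT12]{KT12} A. Kulesza and B. Taskar. Determinantal point processes for machine learning. \emph{Found. Trends Mach. Learn.}, 5:123--286, 2012.

\bibitem[Kul12]{Kul12} A. Kulesza. \emph{Learning with Determinantal Point Processes}. PhD thesis, University of Pennsylvania, 2012.

\bibitem[LT91]{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Mac75]{Mac75} O. Macchi. The coincidence approach to stochastic point processes. \emph{Adv. in Appl. Probab.}, 7:83--122, 1975.

\bibitem[Nis01]{Nis01} H. Nishimori. \emph{Statistical Physics of Spin Glasses and Information Processing}. Oxford University Press, 2001.

\bibitem[Oui21]{Oui21} F. Ouimet. A precise local limit theorem for the multinomial distribution and some applications. \emph{J. Statist. Plann. Inference}, 215:218--233, 2021. arXiv:2001.08512.

\bibitem[Pfa73]{Pfa73} J. Pfanzagl. The accuracy of the normal approximation for estimates of vector parameters. \emph{Z. Wahrsch. Verw. Gebiete}, 25:171--198, 1973.

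\bibitem[Pin17]{Pin17} I. Pinelis. Optimal-order uniform and nonuniform bounds on the rate of convergence to normality for maximum likelihood estimators. \emph{Electron. J. Stat.}, 11:1160--1179, 2017.

\bibitem[RCBR00]{RCBR00} A. Rotnitzky, D. R. Cox, M. Bottai, and J. Robins. Likelihood-based inference with singular information matrix. \emph{Bernoulli}, 6:243--284, 2000.

\bibitem[SZ22]{SZ22} Q.-M. Shao and Z.-S. Zhang. Berry-Esseen bounds for multivariate nonlinear statistics with applications to M-estimators and stochastic gradient descent algorithms. \emph{Bernoulli}, 28:1548--1576, 2022.

\bibitem[UBMR17]{UBMR17} J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning determinantal point processes with moments and cycles. In \emph{Proceedings of the 34th International Conference on Machine Learning}, 2017.

\bibitem[vdD98]{vdD98} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.

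\bibitem[Wil96]{Wil96} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.

\end{thebibliography}

\end{document}
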